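# Exact sample sizes for comparing brain networks under a structural hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups of brain networks are often compared under a hypothesis about the shape of their difference. We determine what any such hypothesis is worth in the analysis of variance (ANOVA) of networks with independent links. For an arbitrary family of candidate sets of altered links, we locate the detection threshold up to an additive constant that depends neither on the family nor on the number $n$ of nodes. Whenever the threshold diverges, this gives the required number of subjects up to a factor $1+o(1)$. We then solve explicitly the case of a connected difference with $n^\alpha$ links, $0<\alpha<1$. The detection boundary has infinitely many phases, and connectedness lowers it only for $\alpha<0.418\ldots$. The network-based statistic of Zalesky, Fornito and Bullmore attains the boundary exactly when $\alpha\notin(1/2,3/4)$. For identifying the altered links it is optimal at every $\alpha$.

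**Keywords:** Brain networks, ANOVA test, Detection and identification, Minimax testing, Network-based statistic.

## 1. Introduction

A study of brain connectivity typically has thousands of links and few subjects. To gain power, researchers assume that the altered links are organized in some way, for instance that they fill a subnetwork or form a connected graph. The second assumption underlies the widely used network-based statistic (NBS) [2].

Fraiman and Fraiman [1] built an ANOVA test for networks from the edit distance, along with a procedure for identifying the subnetwork that differs. They make no assumption on the shape of the difference. They remark that an additional hypothesis, such as the one in [2], should allow an improvement, and they study by simulation how many subjects are needed. This raises the question that we answer here: *given a hypothesis on the shape of the difference, how many subjects are necessary and sufficient?*

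The question is a version of the combinatorial testing problem of Addario-Berry, Broutin, Devroye and Lugosi [3], whose general bounds do not match. Exact constants have been found one family at a time, for example for sparse sets [4,5], submatrices [6], paths in a tree [7] and geometric clusters [8]. Abdalla, Paouris and Vershynin [9] recently determined Gaussian detection radii up to a constant factor, under regularity conditions on the family. Elimelech and Huleihel [10] obtained bounds for arbitrary subgraphs planted in a random graph, which are tight in several regimes. Minimax rates for comparing populations of networks without a structural hypothesis are given in [11]. To our knowledge, no earlier result gives the exact constant for every family.

For connected alternatives, the closest works are [12], on the largest suprathreshold cluster in a lattice, and [13], on trees planted in a sparse random graph. Recovery of general planted subgraphs is treated in [14]. We know of no optimality theory for the NBS.

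Our lower bounds use the truncated second moment method of [4,6]. The main point of the general theorem is that one form of this method always gives the exact answer. To prove it we construct a test from a measure of minimal energy, an idea familiar from percolation on trees [15], and analyse the test with the reverse hypercontractive inequality of [16].

Section 2 contains the model and the results, Section 3 two examples, and Section 4 a discussion. The proofs are in the Appendix.

## 2. Network Theory Framework

All networks have the same $n$ nodes, and $E$ is the set of the $N=n(n-1)/2$ possible links. A network $G$ is given by its weights $A_G(e)$, $e\in E$. The edit distance is $d(G,G')=\sum_e|A_G(e)-A_{G'}(e)|$.

We observe $m\ge2$ groups of $K$ networks each, all independent. In group $i$ the weights are independent normal variables with unknown means $\mathcal M_i(e)$ and variance one. Binary networks are treated in Theorem 5. The effect size of a link and the set of altered links are
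$$\Delta_e^2=\sum_{i=1}^m\big(\mathcal M_i(e)-\overline{\mathcal M}(e)\big)^2,\qquad H=\{e:\Delta_e>0\},$$
where $\overline{\mathcal M}$ is the average of the $m$ mean networks.

A *structural hypothesis* is any nonempty family $\mathcal H$ of nonempty subsets of $E$. We test
$$\mathrm H_0:\ \mathcal M_1=\dots=\mathcal M_m\qquad\text{against}\qquad \mathrm H_A:\ H\in\mathcal H\ \text{ and }\ \Delta_e\ge\Delta\text{ for all }e\in H .$$
The directions of the changes are arbitrary and may vary from link to link. The *strength* of the alternative is $\mu=\Delta\sqrt K$. The risk of a test is its largest type I error plus its largest type II error, and $\mathrm{Risk}(\mathcal H,\mu)$ is the infimum over all tests.

Let $U_e$ be the p-value of the $\chi^2_{m-1}$ ANOVA test for link $e$. Its *score* is $Z_e=\sqrt{2\log(1/U_e)}$. We write $\gamma$ for the standard normal law on $\mathbb R^E$.

**Definition 1.** Let $\mathcal H$ be a structural hypothesis.

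(a) The *evidence network* of a pair $(H,g)\in\mathcal H\times\mathbb R^E$ at strength $\mu$ has weights $X(e)=\frac12(\mu+g_e)_+^2$ for $e\in H$, and $X(e)=0$ otherwise.

(b) The *overlap* of two evidence networks is
$$W=\sum_e\min\{X(e),X'(e)\}=\tfrac12\big(d(X,0)+d(X',0)-d(X,X')\big).$$

(c) A law $Q$ on $\mathcal H\times\mathbb R^E$ is *$\eta$-admissible* if $Q\le\eta^{-1}\,\pi\otimes\gamma$ for some probability $\pi$ on $\mathcal H$. An example is $\pi\otimes\gamma$ conditioned on an event of probability at least $\eta$.

(d) Writing $\mathbb E_Q$ for the expectation over two independent draws from $Q$, set
$$\mu(\mathcal H)=\sup\big\{\mu\ge0:\ \mathbb E_Q\,e^{W}\le2\ \text{ at strength }\mu\text{ for some }\tfrac12\text{-admissible }Q\big\},$$
with $\sup\emptyset=0$.

Thus $\mu(\mathcal H)$ is the largest strength at which two independent evidence networks can be kept nearly disjoint. The noise on the unaltered links plays no part in it.

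### 2.1 Detecting and identifying network differences

**Detection.** Our main result holds for every structural hypothesis and is not asymptotic.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $m\ge2$ there is a constant $C=C(\varepsilon,m)$ such that the following hold for all $n$, $K$, $\Delta>0$ and $\mathcal H$.*

*i) If $\mu\ge\mu(\mathcal H)+C$, then $\mathrm{Risk}(\mathcal H,\mu)\le\varepsilon$. This is achieved by a test that is nondecreasing in the scores.*

*ii) If $\mu\le\mu(\mathcal H)-C$, then $\mathrm{Risk}(\mathcal H,\mu)\ge1-\varepsilon$.*

The number of subjects needed per group is therefore, up to rounding,
$$K^*=\frac{(\mu(\mathcal H)+O(1))^2}{\Delta^2}.$$
In particular, every sequence of hypotheses with $\mu(\mathcal H)\to\infty$ has a sharp threshold, whose leading term does not depend on $m$.

We now turn to the hypothesis singled out in [1,2]. Let $\mathcal C_k$ be the family of connected sets of $k$ links. In Theorems 2–4 we fix $m$, $\alpha\in(0,1)$ and $r>0$, and let $n\to\infty$ with
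$$k=n^{\alpha+o(1)},\qquad \mu^2=K\Delta^2=2r\log n .$$
For integers $j\ge1$ put
$$\rho_j(\alpha)=\frac{(\sqrt{j+1}-\sqrt\alpha)^2}{j}=1-\alpha+\frac{\big(1-\sqrt{(j+1)\alpha}\big)^2}{j},$$
and define
$$r^*(\alpha)=\begin{cases}\min_{j\ge1}\rho_j(\alpha),&\alpha\le1/2,\\ 1-\alpha,&\alpha\ge1/2.\end{cases}$$
As a function of a real $j>0$, $\rho_j(\alpha)$ decreases until $j=1/\alpha-1$ and then increases to $1$. So $r^*$ consists of infinitely many arcs, and it touches the line $1-\alpha$ at $\alpha=\frac12,\frac13,\frac14,\dots$

**Theorem 2.** *i) If $r>r^*(\alpha)$, then $\mathrm{Risk}(\mathcal C_k,\mu)\to0$.*

*ii) If $r<r^*(\alpha)$, then $\mathrm{Risk}(\mathcal C_k,\mu)\to1$.*

The NBS chooses a threshold $t>0$ and *retains* the links with $Z_e\ge t$. It rejects when the *extent*, the largest number of links in a component of the retained graph, exceeds a critical value. Under $\mathrm H_0$ the retained graph is the Erdős–Rényi graph $G(n,e^{-t^2/2})$. We therefore use a deterministic critical value in place of the permutation calibration of [2]. Let
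$$r_{\rm NBS}(\alpha)=\begin{cases}\min\big\{\rho_1(\alpha),\,(1-\sqrt{\alpha-1/2})^2\big\},&1/2<\alpha<3/4,\\ r^*(\alpha),&\text{otherwise.}\end{cases}$$

**Theorem 3.** *i) If $r>r_{\rm NBS}(\alpha)$, there are thresholds and critical values for which the risk of the NBS against $\mathcal C_k$ tends to $0$.*

*ii) If $r<r_{\rm NBS}(\alpha)$, its risk tends to $1$ for all deterministic thresholds and critical values.*

On $(1/2,3/4)$ we have $r_{\rm NBS}>r^*$, so there the NBS is strictly suboptimal. The loss is largest where the two terms in the minimum cross, at $\alpha\approx0.657$, and it is less than 7%.

**Identification.** Let $\widehat H_{t,j}$ be the union of the components of the retained graph that have at least $j$ links.

**Theorem 4.** *Let $H\in\mathcal C_k$.*

*i) If $r>1$, there are $t$ and $j$ such that $|\widehat H_{t,j}\triangle H|/k\to0$ in probability, uniformly over $\mathrm H_A$. If $r<1$, every estimator misclassifies at least $k/3$ links with probability tending to one, for some sequence of alternatives.*

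*ii) If $r>(\sqrt{1+\alpha}+\sqrt\alpha)^2$, there are $t$ and $j$ such that $\mathbb P(\widehat H_{t,j}=H)\to1$ uniformly over $\mathrm H_A$. If $r<(\sqrt{1+\alpha}+\sqrt\alpha)^2$, every estimator recovers $H$ with probability tending to zero, for some sequence of alternatives.*

**Binary networks.** Now let the links be independent Bernoulli variables with probabilities $p_i(e)\in[c,1-c]$, where $0<c<1/2$ is fixed. With $\bar p(e)$ the average over groups, put
$$\Delta_e^2=\frac{\sum_i(p_i(e)-\bar p(e))^2}{\bar p(e)(1-\bar p(e))}.$$
For $U_e$ we take the randomized exact p-value of Cochran's test, described in A5.

**Theorem 5.** *If $K/(\log n)^2\to\infty$, then Theorem 1 holds for binary networks for all large $n$, uniformly in $\mathcal H$ and with the same $\mu(\mathcal H)$. Theorems 2, 3 i) and 4 also hold.*

## 3. Examples and Applications

***Example 1.*** Let $\mathcal H$ consist of all copies of a fixed graph $F$. Let $\lambda$ be the minimum of $v(S)/|S|$ over nonempty link sets $S\subset F$, where $v(S)$ counts the nodes of $S$. Then the critical value of $r=\mu^2/(2\log n)$ is $\lambda$.

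To see this, take the uniform prior and condition on $\max_{e\in H}g_e\le b$ for a large constant $b$. This gives
$$\mathbb E_Qe^W-1=O\Big(\sum_{\emptyset\ne S\subset F}n^{-v(S)+r|S|+o(1)}\Big),$$
which tends to zero for $r<\lambda$, and Theorem 1 ii) applies. For $r>\lambda$, threshold at $t^2=2q\log n$ with $\lambda<q<r$, and look for a copy of the minimizing $S$. With probability tending to one, there is no such copy under $\mathrm H_0$ and there is one under $\mathrm H_A$.

The simulation in [1] alters all 15 links among six nodes, so $\lambda=2/5$. Fifteen links in unknown positions require $r=2$. As $n\to\infty$, knowing this shape divides the number of subjects by five.

***Example 2.*** Without a structural hypothesis, the detection boundary for $k$ altered links is $\rho_1(\alpha)$ for $\alpha\le1/2$ and $1-\alpha$ for $\alpha\ge1/2$ [4,5]. The boundaries for almost exact and exact identification are $2-\alpha$ and $(\sqrt2+\sqrt\alpha)^2$ [17]. The table compares critical values of $r$.

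| $\alpha$ | Detection, no hypothesis | Detection, connected | Detection, NBS | Almost exact, no hypothesis | Almost exact, connected |
|---|---|---|---|---|---|
| 0.1 | 1.206 | 0.900 | 0.900 | 1.90 | 1 |
| 0.2 | 0.935 | 0.800 | 0.800 | 1.80 | 1 |
| 0.4 | 0.611 | 0.605 | 0.605 | 1.60 | 1 |
| 0.65 | 0.350 | 0.350 | 0.370 | 1.35 | 1 |
| 0.8 | 0.200 | 0.200 | 0.200 | 1.20 | 1 |

Connectedness lowers the detection boundary exactly when $\rho_2<\rho_1$, that is, when
$$\alpha<\Big(\frac{2-\sqrt3}{\sqrt2-1}\Big)^2=0.418\ldots$$

## 4. Discussion

### 4.1 Identification

In [1] the subnetwork is found by a combinatorial search, and its size is chosen by an ad hoc rule. Under the connectedness hypothesis neither step is needed. One threshold followed by a search for components is optimal, and the choices of $t$ and $j$ in Theorem 4 i) do not depend on $k$. Almost exact identification takes $1/r^*(\alpha)$ times as many subjects as detection. This quantifies the observation in [1] that identification is the harder task.

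### 4.2 Sample size

One might expect connectedness to matter most when the altered component is large. For detection in the worst case the opposite is true. It saves nothing for $\alpha\ge0.419$, and it saves almost half of the subjects when $\alpha$ is small. For identification it lowers the threshold at every $\alpha<1$.

### 4.3 Limitations

We assume independent links, as do the variance computation and the simulations of [1]. Correlation between links can change the thresholds. When $\mu(\mathcal H)$ stays bounded, Theorem 1 gives $K^*=O(\Delta^{-2})$ but not the exact order. Finally, the general test of Theorem 1 need not be efficiently computable. The procedures in Theorems 2–4 run in time linear in $N$ once the scores are available.

## Appendix

### A1- Proof of Theorem 1

#### Notation

We write $\Phi$ for the standard normal distribution function, $g,g_e$ for standard normal variables and $\xi,\xi_e$ for standard exponential variables. They are independent unless stated otherwise. Let
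$$R_\nu=\sqrt{(\nu+g)_+^2+2\xi}.$$

In the *reference experiment of strength $\nu$* we observe $\sqrt{2X(e)+2\xi_e}$ for $e\in E$. Here $X=0$ under the null, and $X$ is the evidence network at strength $\nu$ under the alternative. So the coordinates are independent, with the law of $R_\nu$ on $H$ and of $\sqrt{2\xi}$ elsewhere.

Given $X$, the likelihood ratio at $z$ is $\prod_e e^{X(e)}\mathbf 1\{z_e^2/2\ge X(e)\}$. This has two consequences. First, the likelihood ratio of $R_\nu$ to $\sqrt{2\xi}$ is strictly increasing. Second, if $(H,g)$ has law $Q$, the $\chi^2$ divergence of the observation from the null is
$$\chi^2=\mathbb E_Q\prod_e e^{X(e)+X'(e)-\max\{X(e),X'(e)\}}-1=\mathbb E_Qe^W-1.\tag{A.1}$$

We use four published results.

- **Comparison of experiments** [18]. Let $(P_0,P_1)$ and $(P_0',P_1')$ be pairs of laws on Euclidean spaces. Suppose that, at every level, the best test for the first pair is at least as powerful as the best test for the second. Then a single Markov kernel sends $P_0$ to $P_0'$ and $P_1$ to $P_1'$.
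- **Gaussian isoperimetry** [19]. If a set has standard Gaussian measure at least $\Phi(a)$, its $s$-neighbourhood has measure at least $\Phi(a+s)$.
- **Transportation inequality** [20]. Any law $P$ on $\mathbb R^E$ can be coupled with $\gamma$ so that the mean squared Euclidean distance is at most $2\,\mathrm{KL}(P\|\gamma)$.
- **Reverse hypercontractivity** [16, Corollary 1.11, with $p=1/2$, $q=-1$]. On a finite product probability space, let $\mathsf T$ be the Markov operator that independently keeps each coordinate with probability $1/4$ and otherwise resamples it. For every positive function $h$,
$$\mathbb E\big[1/\mathsf T(h^2)\big]\le(\mathbb Eh)^{-2}.\tag{A.2}$$

#### A1.1- Comparison with the reference experiment

**Lemma 1.** *There is a constant $C_0=C_0(m)$ with the following properties.*

*(a) The scores outside $H$ are independent copies of $\sqrt{2\xi}$. For $e\in H$ we have $Z_e\ge\mu-C_0+g_e$, with the $g_e$ independent of each other and of the scores outside $H$.*

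*(b) For the data of one link, there are a null law $P_0$ and a mixture $P_1$ of two laws with $\Delta_e=\Delta$ such that one Markov kernel sends $\sqrt{2\xi}$ to $P_0$ and $R_{\mu+C_0}$ to $P_1$.*

*(c) $\mathbb P(R_\nu\le z)\ge\Phi(z-\nu-2)$ for all $\nu\ge0$ and $z\ge1$.*

*Proof.* We take $C_0=\sqrt m$.

(a) Outside $H$ the p-values are uniform. For $e\in H$, the root $\chi_e$ of the ANOVA statistic is the norm of an $(m-1)$-dimensional normal vector with identity covariance and a mean of norm at least $\mu$. Projecting on the mean gives $\chi_e\ge\mu+g_e$. The null tail at $x$ is at most $\exp(-(x-\sqrt m)_+^2/2)$, so $Z_e\ge\chi_e-\sqrt m$.

(b) Let $P_0$ have all means zero. Let $P_1$ have mean vector $\pm\Delta v$, with a fair random sign and a fixed unit vector $v\perp(1,\dots,1)$. The likelihood ratio is increasing in $|T|$, where $T$ is a normal variable with variance one and mean $0$ or $\pm\mu$. At level $u=2\Phi(-z)$ the best test has type II error
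$$\Phi(z-\mu)-\Phi(-z-\mu)\ge(1-u)\Phi(z-\mu).$$
Here we used $\Phi(-z-\mu)/\Phi(z-\mu)\le\Phi(-z)/\Phi(z)\le u$, which follows from the log-concavity of $\Phi$.

Put $y=\sqrt{2\log(1/u)}$. In the reference experiment the type II error at level $u$ is
$$\mathbb P(R_\nu\le y)\le\mathbb P(2\xi\le y^2)\,\mathbb P(\nu+g\le y)=(1-u)\Phi(y-\nu).\tag{A.3}$$
The normal hazard rate at $z\ge0$ is at most $z+1$. Hence
$$2\Phi(-z)\ge e^{-(z+1)^2/2},\tag{A.4}$$
and so $y\le z+1$. The comparison theorem now applies with $\nu=\mu+C_0$.

(c) Writing $2\xi=g_1^2+g_2^2$ shows that $R_\nu$ is a 1-Lipschitz function of three normal variables. By log-concavity, $\Phi(-\nu-1)/\Phi(-\nu)\le2\Phi(-1)<1-e^{-1/2}$. Therefore
$$\mathbb P(R_\nu\le1)\ge(1-e^{-1/2})\Phi(-\nu)\ge\Phi(-\nu-1).$$
Apply isoperimetry with $s=z-1$. ∎

Applying the kernel of (b) link by link transfers every lower bound from the reference experiment of strength $\mu+C_0$ to the network model.

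#### A1.2- Lowering the strength

**Lemma 2.** *Let $0<\eta\le1/2$, and let $Q$ be $\eta$-admissible with $\mathbb E_Qe^W\le\Gamma$ at strength $\nu$. Let $b^2\ge4\log(1/\eta)$, $b>0$. There are a prior $\pi'$ and an event $\mathcal A$, which may use extra randomness, such that*
$$\mathbb P(\mathcal A^c)\le2b^{-2}\log(1/\eta)\le1/2$$
*and the law $Q'$ of $\pi'\otimes\gamma$ conditioned on $\mathcal A$ satisfies*
$$\mathbb E_{Q'}e^W\le1+4\Gamma e^{-b^2/2}$$
*at every strength at most $\nu-2b$. In particular, $Q'$ is $\frac12$-admissible.*

*Proof.* Let $(H,g)\sim Q$, and let $\pi'$ be the law of $H$. By the chain rule, the average over $H$ of $\mathrm{KL}(Q(\cdot\mid H)\|\gamma)$ is at most $\log(1/\eta)$. The transportation inequality, applied given $H$, yields $\tilde g\sim\gamma$ independent of $H$ with $\mathbb E\|g-\tilde g\|^2\le2\log(1/\eta)$. Let $\mathcal A=\{\|g-\tilde g\|\le b\}$. Markov's inequality bounds $\mathbb P(\mathcal A^c)$.

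Let $X$ be the evidence network of $(H,g)$ at strength $\nu$, and $\tilde X$ that of $(H,\tilde g)$ at a strength at most $\nu-2b$. Since $(x-b)_+^2\le(x_+^2-b^2)_+$, on $\mathcal A$ we have $\tilde X(e)\le(X(e)-b^2/2)_+$ for all $e$. For two independent copies, both in $\mathcal A$, the overlaps thus satisfy $\tilde W\le(W-b^2/2)_+$. Hence $e^{\tilde W}-1\le e^{-b^2/2}e^W$. Take expectations and divide by $\mathbb P(\mathcal A)^2\ge1/4$. ∎

#### A1.3- Proof ii

Take $C>1$, so that $\mu(\mathcal H)>1$. There is a $\frac12$-admissible $Q$ with $\mathbb E_Qe^W\le2$ at some strength greater than $\mu(\mathcal H)-1$. Apply Lemma 2 and (A.1). At every strength at most $\mu(\mathcal H)-1-2b$, the total variation distance between the null and the $\pi'$-mixture in the reference experiment is at most
$$2b^{-2}\log2+\sqrt2\,e^{-b^2/4}.$$
Choose $b$ so that this is at most $\varepsilon$. Lemma 1(b) then gives ii) for $C\ge C_0+1+2b$. ∎

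#### A1.4- Proof i

Put $\eta=\varepsilon/4$ and $\Gamma_0=16/\varepsilon^2$. Choose $b$ with $b^2\ge4\log(1/\eta)$ and $e^{b^2/2}\ge4\Gamma_0$. Let $\nu=\mu-C_0-2$, and take $C\ge C_0+7+2b$, so that $\nu-4\ge\mu(\mathcal H)+1+2b$. Then
$$\mathbb E_Qe^W>\Gamma_0\quad\text{at strength }\nu-4,\text{ for every }\eta\text{-admissible }Q.\tag{A.5}$$
Otherwise Lemma 2 would give a $\frac12$-admissible $Q'$ with $\mathbb E_{Q'}e^W\le2$ at strength $\mu(\mathcal H)+1$, contrary to Definition 1.

*Step 1: a model with coins.* Choose an integer $J$ with $\mathbb P(\max_{e\in E}(\nu+g_e)\ge J)\le\eta$. Attach to each link $J$ coins $\omega_{e,1},\dots,\omega_{e,J}$. Under the null they are independent, and coin $j$ equals one with probability $\theta_j=e^{-(j-1/2)}$. Note that $\theta_1\cdots\theta_j=e^{-j^2/2}$.

Under the alternative $H$, draw $g\sim\gamma$. For each $e\in H$, force the first
$$a_e=\min\{J,\lfloor(\nu+g_e)_+\rfloor\}$$
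coins of $e$ to equal one. The other coins keep their null law. We call $s=(H,a)$ the *configuration*, and write $S(s)$ for the set of forced coins.

Fix a prior $\pi$ on $\mathcal H$. Steps 2 and 3 show that this model has Bayes risk at most $\varepsilon$.

*Step 2: a measure of minimal energy.* The function
$$\psi_s(\omega)=\prod_{(e,j)\in S(s)}\Big(\frac34+\frac{\omega_{e,j}}{4\theta_j}\Big)$$
is the density, with respect to the null, of the coins of configuration $s$ after the resampling that defines $\mathsf T$. Let
$$\kappa(s,s')=\mathbb E_0[\psi_s\psi_{s'}]=\prod_{(e,j)\in S(s)\cap S(s')}\Big(1+\frac{1/\theta_j-1}{16}\Big).$$
Each factor is at least $\max\{1,e^{j-7/2}\}$. A link with $a$ common forced coins therefore contributes at least $\exp((a-3)_+^2/2)$. If $\nu+g_e<J$, then $a_e-3\ge\nu-4+g_e$. So when both draws satisfy $\max_e(\nu+g_e)<J$, we have
$$\kappa(s,s')\ge e^W\quad\text{at strength }\nu-4.\tag{A.6}$$

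Let $P(s)$ be the $\pi\otimes\gamma$ probability that the configuration is $s$ and $\max_e(\nu+g_e)<J$. The total mass of $P$ is at least $1-\eta$. Among the probability vectors $w\le P/\eta$, choose one that minimizes
$$\Gamma=\sum_{s,s'}w(s)w(s')\kappa(s,s').$$
Reweighting $\pi\otimes\gamma$ by $w/P$ on the event $\max_e(\nu+g_e)<J$ gives an $\eta$-admissible law. By (A.5) and (A.6), $\Gamma>\Gamma_0$.

Let $\kappa_w(s)=\sum_{s'}w(s')\kappa(s,s')$ and $B=\{s:\kappa_w(s)<\Gamma\}$. If $P(B)\ge\eta$, the vector $w'=P\mathbf 1_B/P(B)$ is feasible. The derivative of the objective at $w$ in the direction $w'-w$ is then $2(\sum_sw'(s)\kappa_w(s)-\Gamma)<0$, a contradiction. Hence, with probability at least $1-2\eta$, the true configuration satisfies
$$\kappa_w(s)\ge\Gamma.\tag{A.7}$$

*Step 3: the test.* Put $f=\sum_sw(s)\psi_s>0$ and $F=\mathsf T(f^2)$. Reject when $F>\Gamma^{3/2}$. Since $\mathbb E_0F=\mathbb E_0f^2=\Gamma$, the type I error is at most $\Gamma^{-1/2}$.

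Fix a configuration $s$ that satisfies (A.7), and let $\omega'$ denote the unforced coins. Let $h(\omega')$ be the average of $f$ over the resampling of the forced coins alone, with $\omega'$ held fixed. Then
$$\mathbb Eh=\mathbb E_0[f\psi_s]=\kappa_w(s)\ge\Gamma .$$
By Jensen's inequality, $F\ge\mathsf T(h^2)$, where $\mathsf T$ now acts on $\omega'$ only. These coins have their null law, so (A.2) gives $\mathbb E[1/F]\le\Gamma^{-2}$. Thus $\mathbb P(F\le\Gamma^{3/2})\le\Gamma^{-1/2}$. The Bayes risk is at most $2\eta+2\Gamma_0^{-1/2}=\varepsilon$.

*Step 4: return to the networks.* Let $\ell_e$ be the length of the initial run of ones among the coins of $e$. The coins after the first zero are unforced, so $\ell=(\ell_e)$ is a sufficient statistic. Its likelihood ratio under $\pi$ is
$$\sum_H\pi(H)\prod_{e\in H}\Lambda(\ell_e),\qquad \Lambda(l)=\sum_{a\le l}\mathbb P(a_e=a)\,e^{a^2/2},$$
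which is nondecreasing in $\ell$. So for every $\pi$, some nondecreasing function $\phi:\{0,\dots,J\}^E\to[0,1]$ has Bayes risk at most $\varepsilon$. These functions form a compact convex set that does not depend on $\pi$. By the minimax theorem, one such $\phi$ satisfies
$$\mathbb E_0\phi+\max_{H\in\mathcal H}\mathbb E_H(1-\phi)\le\varepsilon .$$

Apply $\phi$ to the values $\min\{J,\lfloor Z_e\rfloor\}$. Outside $H$ they have the null law of $\ell_e$. For $e\in H$, the run $\ell_e$ is distributed as $\min\{J,\lfloor\sqrt{a_e^2+2\xi}\rfloor\}$, which is at most $\min\{J,\lfloor R_\nu\rfloor\}$. By Lemma 1(c), this is stochastically at most $\min\{J,\lfloor(\nu+2+g_e)_+\rfloor\}$. By Lemma 1(a), the last quantity is at most $\min\{J,\lfloor Z_e\rfloor\}$. Since $\phi$ is nondecreasing, its risk in the network model is at most $\varepsilon$. ∎

### A2- Proof of Theorem 2

#### Notation

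In A2–A4, "w.h.p." means with probability tending to one. For a threshold $t=\sqrt{2q\log n}$, put
$$p_0=n^{-q},\qquad \sigma=(\sqrt q-\sqrt r)_+^2 .$$
Links outside $H$ are retained independently with probability $p_0$. By Lemma 1(a), the links of $H$ are retained whenever certain independent events occur, each of probability
$$p_1=\Phi(\mu-C_0-t)=n^{-\sigma+o(1)} .$$

There are $O(n^{j+1})$ connected sets of $j$ links. A union bound gives:

(∗) If $qj>j+1$, then w.h.p. no connected set of $j$ links outside $H$ is retained.

#### A2.1- Proof i

*Suppose that $r>\rho_j(\alpha)$ for some $j$.* Choose $q>(j+1)/j$ so close to $(j+1)/j$ that $j\sigma<\alpha$. Reject when the extent is at least $j$. By (∗), the type I error tends to zero.

Any $H\in\mathcal C_k$ has a closed walk that uses each link exactly twice. Cut out $\lfloor k/j\rfloor$ consecutive segments of $2j$ steps. Each segment contains a connected set of $j$ distinct links, and each of these sets shares a link with at most $j$ of the others. So $H$ contains at least $\lfloor k/j\rfloor/(j+1)$ link-disjoint connected sets of $j$ links. Since $kp_1^j\to\infty$, w.h.p. one of them is retained.

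*Suppose that $\alpha>1/2$ and $r>1-\alpha$.* Consider the *counting test*, which rejects when more than $Np_0+kp_1/2$ links are retained. Under $\mathrm H_A$ the count dominates the sum of independent $\mathrm{Bin}(N-k,p_0)$ and $\mathrm{Bin}(k,p_1)$ variables, and $p_1/p_0\to\infty$. By Chebyshev's inequality, the risk tends to zero if
$$q<2\quad\text{and}\quad\alpha-\sigma>1-q/2 .\tag{A.8}$$
Lowering $r$ enlarges the alternative, so we may assume that $r<1/2$. Then $q=4r$ gives $\sigma=r$, and (A.8) holds. ∎

#### A2.2- Proof ii

We show that $\mu(\mathcal C_k)\ge\sqrt{2r\log n}$ for all large $n$, for every $r<r^*(\alpha)$. Applying this to a slightly larger $r$ and using Theorem 1 ii) proves the claim. Note that $r<1$, and that $r<\rho_j(\alpha)$ for all $j$.

Let $H,H'$ be independent uniform paths with $k$ links. Suppose that $S\subset H$ has components with $j_1,\dots,j_l$ links. Each component can be placed along $H'$ in at most $2k$ ways, and $k+1\le n/2$ for large $n$. Hence
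$$\mathbb P(S\subset H')\le\prod_{i=1}^l2k(2/n)^{j_i+1}.$$
The path $H$ has at most $k$ subpaths of each length. For any weights $m_j\ge0$ it follows that
$$\sum_{\emptyset\ne S\subset H}\mathbb P(S\subset H')\prod_im_{j_i}\le\exp\Big(\sum_{j=1}^k2k^2(2/n)^{j+1}m_j\Big)-1.\tag{A.9}$$

Let $\mathcal A$ be the event that, for every $j$, every subpath $S$ of $H$ with $j$ links satisfies
$$\|g_S\|\le\sqrt j+\sqrt{2(\log k+j+1)} .$$
Gaussian concentration gives $\mathbb P(\mathcal A^c)\le\sum_{j\ge1}e^{-j-1}<1/2$. So the law $Q$ obtained by conditioning on $\mathcal A$ is $\frac12$-admissible.

Write $a=\sqrt{jr}$ and $b=\sqrt\alpha$. On $\mathcal A$, the total evidence $Y$ of a subpath with $j$ links is at most $x_j\log n$, where $x_j=(a+b)^2+o(j)$. Here and below, $o(j)$ means $j$ times a quantity that tends to zero with $n$ uniformly in $j$.

Bound each minimum in $W$ by the average of its two arguments, and keep only the constraints that $\mathcal A$ places on the components of $H\cap H'$. By independence, $\mathbb E_Qe^W-1$ is at most four times (A.9), with
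$$m_j=\big(\mathbb E[e^{Y/2};\,Y\le x_j\log n]\big)^2 .$$
For $0\le\tau\le1/2$ we have $\mathbb Ee^{\tau Y}\le2^{j/2}n^{\tau a^2/(1-\tau)}$. Therefore
$$m_j\le2^jn^{(1-2\tau)x_j+2\tau a^2/(1-\tau)} .$$
Take $\tau=1/2$ if $a\le b$, and $\tau=b/(a+b)$ otherwise. The $j$th term of the sum in the exponential of (A.9) is then at most $n^{E_j+o(j)}$, where
$$E_j=\begin{cases}2\alpha+2jr-(j+1),&jr\le\alpha,\\ (\sqrt{jr}+\sqrt\alpha)^2-(j+1),&jr>\alpha.\end{cases}$$

Every $E_j$ is negative. In the second case this is the inequality $r<\rho_j(\alpha)$. In the first case with $\alpha<1/2$, we have $2\alpha+2jr\le4\alpha<2$. In the first case with $\alpha\ge1/2$, we have $2\alpha+2jr<2\alpha+2j(1-\alpha)\le j+1$.

Also $E_j/j\to r-1<0$ as $j\to\infty$. So $E_j\le-c_1j$ for some $c_1>0$ and all $j$. Hence (A.9) tends to zero, and $\mathbb E_Qe^W\to1$. ∎

### A3- Proof of Theorem 3

#### A3.1- Proof i

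The first test in A2.1 is an NBS. It covers $\alpha\le1/2$, and also $r>\rho_1(\alpha)$ for any $\alpha$.

If $q<1$, the retained graph dominates $G(n,n^{-q})$ under both hypotheses, and so it is connected w.h.p. [22]. The extent is then the number of retained links, and the NBS coincides with the counting test. It remains to satisfy (A.8) with $q<1$.

If $\alpha>3/4$, we may assume that $1-\alpha<r<1/4$, and we take $q=4r$. If $1/2<\alpha\le3/4$ and $r>(1-\sqrt{\alpha-1/2})^2$, then (A.8) holds at $q=1$. By continuity it holds for $q$ slightly below $1$. ∎

#### A3.2- Proof ii

By Theorem 2 we need only consider $1/2<\alpha<3/4$. Raising $r$ shrinks the alternative, so we may assume that $1/4<r<r_{\rm NBS}(\alpha)$. Let $H$ be a uniform path, and give its links the law $P_1$ of Lemma 1(b).

Passing to a subsequence, assume that $t^2/(2\log n)\to q\in[0,\infty]$. Let $p_0=e^{-t^2/2}$, and let $\tilde p$ be the probability that a link of $H$ is retained. Then $\tilde p\ge p_0$. By Lemma 1(b,c), $\tilde p\le\Phi(\mu+C_0+2-t)$ when $t\ge1$. If $q=\infty$, no link is retained w.h.p. under either hypothesis. Otherwise $p_0=n^{-q+o(1)}$ and $\tilde p\le n^{-\sigma+o(1)}$.

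*Case $q\le1$.* We show that the whole retained graph is uninformative. The $\chi^2$ divergence for one link is
$$\beta=\frac{(\tilde p-p_0)^2}{p_0(1-p_0)}\le\frac{\tilde p^{\,2}}{p_0}\le n^{q-2\sigma+o(1)} .$$
The exponent $q-2\sigma$ is nondecreasing in $q$ on $[0,4r]\supset[0,1]$. At $q=1$ it equals $1-2(1-\sqrt r)^2<2-2\alpha<1$. The $\chi^2$ divergence for the retained graph is $\mathbb E(1+\beta)^{|H\cap H'|}-1$, which is the left side of (A.9) with $m_j=\beta^j$. It tends to zero because $k^2\beta/n^2\to0$ and $\beta/n\to0$.

*Case $q>1$.* Let $j$ be the smallest positive integer with $qj\ge j+1$. Couple the null and alternative retained graphs so that $G_0\subset G_1$ and they agree outside $H$. If $j\ge2$, then $q(j-1)<j$, so w.h.p. $G_0$ contains a path with $j-1$ links [22]. In all cases the extent of $G_0$ is w.h.p. at least $j-1$.

Consider the connected sets of $j$ links that meet $H$ in $l\ge1$ subpaths with $i$ links in total. There are $O(k^ln^{j+1-i-l})$ of them. The expected number contained in $G_1$ is at most $n^{x+o(1)}$, where
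$$x=(j+1-qj)-(1-\alpha)l+i(q-1-\sigma).$$
This is decreasing in $l$ and linear in $i\in[0,j]$. Evaluating at $l=1$ and $i\in\{0,j\}$ gives $x\le\max\{-(1-\alpha),\ \alpha-j\sigma\}$.

Since $\alpha>1/2$, we have $r<\rho_1(\alpha)\le\rho_j(\alpha)$. Together with $q\ge(j+1)/j$ this gives $j\sigma>\alpha$, so $x<0$. Thus w.h.p. every component of $G_1$ that contains a link of $H$ has at most $j-1$ links. The other components are components of $G_0$. So the two extents are equal w.h.p., and the risk tends to one. ∎

### A4- Proof of Theorem 4

*Upper bound in i).* Choose $q\in(1,r)$ and $j$ with $qj>j+1$. Each link of $H$ lies in a connected set of $j$ links of $H$, which is retained with probability at least $p_1^j\to1$. Hence $\mathbb E|H\setminus\widehat H_{t,j}|=o(k)$.

By (∗), w.h.p. every component of $\widehat H_{t,j}$ contains a node of $H$. Each falsely selected link is then the last link of a retained trail that starts at a node of $H$ and uses no link of $H$. The expected number of such trails is at most $(k+1)\sum_{l\ge1}(np_0)^l=o(k)$.

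*Upper bound in ii).* Choose $q>1+\alpha$ with $\sqrt r>\sqrt q+\sqrt\alpha$, and $j$ with $qj>j+1$. Since $k(1-p_1)\le n^{\alpha-(\sqrt r-\sqrt q)^2+o(1)}\to0$, w.h.p. all of $H$ is retained. Since $(k+1)np_0\to0$, w.h.p. no other retained link touches a node of $H$. By (∗), $\widehat H_{t,j}=H$ w.h.p.

*Lower bounds.* By Lemma 1(b) we may work in the reference experiment of strength $\mu+C_0$. Put $k_1=\lfloor k/2\rfloor$. Fix a path with $k-k_1$ links, $k_1$ of its nodes, and $\lfloor n/2\rfloor$ nodes off the path. The links between these two sets of nodes form an array with $k_1$ rows and $\lfloor n/2\rfloor$ columns. The path together with any $k_1$ links of the array belongs to $\mathcal C_k$.

For i), choose one link uniformly in each row, independently. The likelihood ratio is increasing, so the best guess in a row is the link with the largest observation. The largest null observation in a row is $(1+o_P(1))\sqrt{2\log n}$, while the altered link has value $(1+o_P(1))\sqrt{2r\log n}$. If $r<1$, any estimator therefore gets a given row exactly right with probability $o(1)$. By Markov's inequality, w.h.p. it errs in at least $k/3$ rows.

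For ii), choose the $k_1$ links uniformly from the whole array. The posterior mode selects the $k_1$ largest observations. Take $0<q<1+\alpha$ with $\sqrt r<\sqrt q+\sqrt\alpha$, and let $t=\sqrt{2q\log n}$. The array has $n^{1+\alpha+o(1)}$ null links, so w.h.p. one of them exceeds $t$. By Lemma 1(c), each altered link falls below $t$ with probability at least $n^{-(\sqrt r-\sqrt q)_+^2+o(1)}$, so w.h.p. one of them does. The posterior mode is then wrong, and no estimator has a larger probability of success. ∎

### A5- Proof of Theorem 5

In the Gaussian model, the Bonferroni test and Theorem 1 ii) give $\mu(\mathcal H)=O(\sqrt{\log n})$ uniformly in $\mathcal H$. So we may assume that $\mu=O(\sqrt{\log n})$.

The proofs of the statements in question use the model only through Lemma 1(a,b). It suffices to prove (a) on an event of probability $1-o(1)$, and (b) with $P_1$ approximated to within $o(1/N)$ in total variation. The constant $C_0$ may be enlarged.

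We use the quantile coupling [21]. If $S\sim\mathrm{Bin}(K,p)$ with $c\le p\le1-c$, then $S$ is a nondecreasing function of a standard normal $g$, and
$$S=Kp+\sqrt{Kp(1-p)}\,g+O(1+g^2)\qquad\text{for }|g|\le c_2\sqrt K,$$
with constants that depend only on $c$. For $|g|=O(\sqrt{\log n})$ the error is $o(\sqrt K)$.

#### A5.1- Property (a)

Split the subjects into $K$ blocks, each with one subject from every group. For a given link, let $s_l$ be the number of its occurrences in block $l$. Let $Y\in\mathbb R^m$ be the vector of group counts minus their average. Put
$$V=\sum_{l=1}^K\frac{s_l(m-s_l)}{m(m-1)},\qquad D=\frac{\|Y\|}{\sqrt V},$$
with $D=0$ if $V=0$. Let $U_e$ be the randomized p-value of $D$ under uniform permutations within the blocks. It is exactly uniform when $\Delta_e=0$.

For a unit vector $v\perp(1,\dots,1)$, the permutation law of $\langle v,Y\rangle$ is that of a sum of independent centred terms, bounded by $\sqrt m$, with total variance $V$. Suppose that $V\ge c_3K$ for a constant $c_3>0$ and that $1\le x=O(\sqrt{\log n})$. Then $x^2/\sqrt V\to0$. Bernstein's inequality, applied over a $1/x$-net of the unit sphere, bounds the permutation probability of $D\ge x$ by
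$$(3x)^m\exp\big(-(x-1)^2/2+o(x)\big).$$
Hence there is $C_1=C_1(m)$ such that, for each fixed $A$ and all large $n$,
$$Z_e\ge\min\{D,A\sqrt{\log n}\}-C_1 .\tag{A.10}$$

Now let $e\in H$ and $\mu_e=\Delta_e\sqrt K$. A direct computation gives
$$\mathbb EV=K\bar p(1-\bar p)\Big(1+\frac{\Delta_e^2}{m(m-1)}\Big).$$
By Hoeffding's inequality, w.h.p. $V=\mathbb EV+O(\sqrt{K\log n})$ for all links. Apply the quantile coupling to each group count. W.h.p. all the normal variables involved are $O(\sqrt{\log n})$. With $v$ the direction of $(p_i-\bar p)_i$, we obtain
$$\frac{\langle v,Y\rangle}{\sqrt{K\bar p(1-\bar p)}}=\mu_e+(1+O(\Delta_e))g_e+o(1),$$
where the $g_e$ are independent standard normal variables.

Let $A'$ be a large constant. If $\mu_e\le A'\sqrt{\log n}$, all the errors are $o(1)$ because $\log n/\sqrt K\to0$, and so $D\ge\mu+g_e-1$. If $\mu_e>A'\sqrt{\log n}$, the same inequality follows from $V\le K/2$ once $A'$ is large enough. Combining this with (A.10), for large $A$, proves (a).

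#### A5.2- Property (b)

Under $P_0$ let all probabilities be $1/2$. Under $P_1$ let $(p_1,p_2)=(\frac12\pm\delta,\frac12\mp\delta)$ with a fair random sign and $8\delta^2=\Delta^2$, and leave the other groups unchanged. With $S_1,S_2$ the counts in the first two groups, put $T=2(S_1-S_2)/\sqrt{2K}$.

The likelihood ratio is increasing in $|T|$, and it is at least $(1-4\delta^2)^K\ge e^{-(\mu+1)^2/2}$ for large $n$. The variable $S_1+K-S_2$ is $\mathrm{Bin}(2K,1/2)$ under $P_0$, and $\mathrm{Bin}(2K,1/2+\delta)$ under $P_1$ with the upper sign. So for $|g|=O(\sqrt{\log n})$, the coupling puts $T$ within distance $1$ of $g$ or of $\mu+g$, respectively.

Consider the best test of level $u=e^{-y^2/2}$, where $y=O(\sqrt{\log n})$. If $y<5$, the lower bound on the likelihood ratio shows that its type II error is at least
$$(1-u)e^{-(\mu+1)^2/2}\ge(1-u)\Phi(y-\mu-6).$$
If $y\ge5$, then $P_0(|T|\ge y-3)\ge2\Phi(2-y)\ge u$ by (A.4). So the test accepts whenever $|T|<y-3$. With $z=y-4\ge1$, its type II error is at least
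$$\Phi(z-\mu)-\Phi(-z-\mu)\ge\Phi(z-\mu-1)=\Phi(y-\mu-5).$$
The inequality holds because the normal density on $[z-\mu-1,z-\mu]$ is at least its value at $z+\mu$, which is at least $\Phi(-z-\mu)$. By (A.3), the reference experiment of strength $\mu+6$ is at least as powerful at all these levels.

To handle smaller levels, replace the data by $\min\{|T|,t_0\}$, where $t_0=\mu+3\sqrt{\log n}$. The level $u_0=P_0(|T|\ge t_0)$ is at least $n^{-O(1)}$ by the coupling. The power curve of the new experiment is unchanged above $u_0$ and linear below it. The power curve of the reference experiment is concave, so it dominates at every level, and the comparison theorem applies.

Finally, regenerate the data from $\min\{|T|,t_0\}$ using their conditional law under $P_0$. This is exact under $P_0$. Under $P_1$ the total variation error is at most $P_1(|T|\ge t_0)=o(1/N)$, by Hoeffding's inequality. ∎
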